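# Separating Bias from Noise in LLM Judges: What One Human Label per Item Can Prove

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of an LLM judge asks whether it scores responses differently when humans like them equally. Most audits have one human label per item, and the `Bridge` framework answers the question by assuming that the judge makes no item-specific errors. We assume only that the judge's score increases with human preference in the likelihood-ratio order. For binary labels, we derive closed-form bounds on the judge's mean score at any given level of human preference, and prove them sharp under an overlap condition. We then give a finite-sample sign test of unbiasedness, and limits that apply to every test. Suppose `Bridge` fits the data exactly and the continuous judge score follows a canonical generalized linear model. With full-support covariates, the sign test detects every bias that any valid test can detect. With one covariate of any distribution, its detection threshold is optimal up to a universal constant. With Gaussian scores and full-support covariates, the gaps that cannot be rejected form a line segment, and the `Bridge` coefficient is one of its endpoints.

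## 1 Introduction

LLM judges are widely used in place of human annotators, so it matters which features they reward more than humans do. Maia Polo et al. [16] turned this into a statistical question. Their `Bridge` model writes the judge's latent score as $Z^l=\beta Z^h+\gamma^\top X$, where $Z^h$ is human preference and $X$ holds features such as length. They estimate the gap $\gamma$ by regressing human labels on $(Z^l,X)$, and conclude that judges favor brevity relative to humans. Earlier studies reported a preference for long responses [4, 20].

The `Bridge` equation has no error term, but real judges misread individual items. Suppose humans tend to prefer long responses and the judge is noisy but impartial. Among responses with the same judge score, the long ones are then better on average, and `Bridge` reports a bias against length. Its authors name misspecification as their main limitation. We ask what one label per item establishes about bias when the form of the judge's noise is unknown.

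Our contributions are:

1. **Sharp bounds.** For a judge that is monotone in the likelihood-ratio order, we bound its mean score at a given human preference in closed form. Under overlap, every value strictly between the bounds is consistent with the data (Theorem 1). For binary verdicts, the bounds separate two groups at some preference level exactly when pooling the groups can produce Simpson's paradox (Corollary 2).

2. **A valid test and limits on all tests.** A sign test is valid at every sample size for every unbiased monotone judge (Theorem 4). For smooth data that `Bridge` fits exactly, we give a condition under which this test is consistent, and two conditions under which no test has power above its level (Theorem 5).

3. **A characterization for bilinear data.** When the judge's score also follows a canonical generalized linear model, these conditions meet. They do so exactly for full-support covariates, and up to a constant for a single covariate (Corollary 6). In the Gaussian full-support case this determines all gap vectors that cannot be rejected (Corollary 7).

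### 1.1 Related work

The conflict between forward and reverse regression is classical. It gives the Gini–Frisch bounds in linear errors-in-variables models [5, 13], and was central to a debate about wage discrimination [3, 7]. Related conflicts arise in psychometrics [17] and algorithmic fairness [12]. Chalak [1] extends the Gini–Frisch bounds to average marginal effects in nonseparable models. That Gaussian noise can move a coefficient along a segment is thus an old idea. What is new in Corollary 7 is that no other monotone noise can move it off the segment.

Gaebler and Goel [6] show that agreement of two standard tests establishes discrimination. Their decision maker thresholds a calibrated risk, and the groups' risk distributions are ordered. Here the judge is noisy and the groups are not ordered. Holland and Rosenbaum [10] derive observable implications of monotone latent variable models. Our test belongs to that tradition and to that of pairwise comparison methods [8, 11, 14]. Schennach and Hu [18] obtain point identification when errors are additive and independent, which we do not assume.

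For LLM judges, Xu et al. [19] and Shin and Sala [21] study obstacles to identifying bias from judge outputs. Zhou et al. [22] use human comparisons to anchor a structured model of judge bias. Chen, Rambachan and Tamer [2] study partial identification of a latent binary truth from LLM reports. To our knowledge, the bounds of Theorem 1 and the detection thresholds of Corollary 6 are new.

## 2 Problem setup

An item is a prompt with a response, or with a pair of responses. For $n$ independent items we observe covariates $X\in\mathbb R^d$, a real judge score $W$, and one human label $Y\in\{0,1\}$. The score may be the logit $Z^l$ of [16], a rating, or a verdict.

The *human preference* $p$ of an item is the probability that a random annotator gives it the label 1. It is unobserved, and
$$\Pr(Y=1\mid p,W,X)=p .$$
We place no restriction on the joint law of $(p,X)$. An ordinal rating is covered by letting $Y$ indicate whether it reaches a chosen level.

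Write $K\preceq K'$ (the likelihood-ratio order) if the two laws have densities, with respect to a common measure, such that
$$k(w)k'(w')\ge k(w')k'(w)\qquad\text{for all }w<w'.$$
Let $K_{t,x}$ be the law of $W$ given $p=t$ and $X=x$.

**Condition M (monotone judge).** For each $x$, we have $K_{s,x}\preceq K_{t,x}$ whenever $s<t$. Here the levels $s,t$ range over a set that carries the law of $p$ given $X=x$.

This allows any increasing function of $p$ plus independent log-concave noise, as well as non-additive and discrete noise.

We call the judge **unbiased** if $K_{t,x}=K_t$ for one $\preceq$-nondecreasing family $(K_t)$. We say it has **gap $\gamma$** if $W-\gamma^\top X$ is unbiased. `Bridge` with $\beta>0$ is the special case in which each $K_t$ is a point mass.

A test is *valid* if it has level $\alpha$ under every law of $(X,W,Y)$ generated by an unbiased judge. A law $P$ is **detectable** if some sequence of valid tests has power tending to one at $P$. It is **undetectable** if every valid test has power at most $\alpha$ at $P$, for every $n$ and $\alpha$.

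## 3 What one label per item identifies

All proofs are in Appendix A.

### 3.1 Sharp bounds at a given human preference

Fix a group $X=x$ and condition on it throughout this subsection. Let $\pi(w)=\Pr(Y=1\mid W=w)$ be the observable calibration curve. For $t\in(0,1)$ and a nondecreasing $h$ with $\mathbb E|h(W)|<\infty$, define
$$
L(t)=\frac{\mathbb E[h(W)\,(t-\pi(W))_+]}{\mathbb E[(t-\pi(W))_+]},\qquad
U(t)=\frac{\mathbb E[h(W)\,(\pi(W)-t)_+]}{\mathbb E[(\pi(W)-t)_+]} .
$$
Call the denominators $D^-$ and $D^+$. If one vanishes, the corresponding bound is the infimum or supremum of $h$ over possible scores.

**Theorem 1 (Sharp bounds).**

*(a) Under Condition M, $\pi$ has a nondecreasing version, and*
$$L(t)\le \mathbb E[h(W)\mid p=t]\le U(t).$$

*(b) Take any law of $(W,Y)$ with $\pi$ nondecreasing, $0<\pi<1$, and $D^-,D^+>0$ (overlap). For each $v\in(L(t),U(t))$ there is a model that reproduces this law exactly, satisfies Condition M, and has $\Pr(p=t)>0$ and $\mathbb E[h(W)\mid p=t]=v$.*

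Condition M does not link different groups. So under the assumptions of (b), the sharp bounds on the difference between groups $x$ and $x'$ at level $t$ are $L_x(t)-U_{x'}(t)$ and $U_x(t)-L_{x'}(t)$.

**Width of the bounds.** Take $h(w)=w$. The noiseless answer $\pi^{-1}(t)$ lies in the interval. Since the weights are monotone,
$$U(t)-L(t)\ge \mathbb E[W\mid\pi(W)>t]-\mathbb E[W\mid \pi(W)<t].$$
If $W$ is Gaussian and $\pi$ crosses $t$ at the mean, this is $2\sqrt{2/\pi}\approx1.6$ standard deviations, however well the judge predicts the labels.

**Corollary 2 (Binary verdicts).** *Let $W\in\{0,1\}$ and $h(w)=w$. Consider two groups, each with four positive cell probabilities and $\operatorname{Cov}(W,Y)>0$. Their bounds are sharp at every $t$. The two intervals are disjoint for some $t$ if and only if $W$ and $Y$ are negatively correlated in some mixture of the two groups.*

**Confidence intervals.** The bounds can be estimated without smoothing. Given $n$ items from the group, put
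$$\hat N^+(h)=\max_S\frac1n\sum_{i:W_i\in S}h(W_i)(Y_i-t),\qquad \hat N^-(h)=\max_{S'}\frac1n\sum_{i:W_i\in S'}h(W_i)(t-Y_i),$$
where $S$ ranges over upper rays and $S'$ over lower rays. Let $\epsilon=\sqrt{\log(4/\alpha)/(2n)}$, read division by zero as $+\infty$, and set
$$\hat L=1-\frac{\hat N^-(1-h)+\epsilon}{(\hat N^-(1)-\epsilon)_+},\qquad \hat U=\frac{\hat N^+(h)+\epsilon}{(\hat N^+(1)-\epsilon)_+}.$$

**Proposition 3.** *Assume Condition M. With probability at least $1-\alpha$, simultaneously for all $t$ and all nondecreasing $h$ with values in $[0,1]$,*
$$0\le L-\hat L\le\frac{4\epsilon}{(D^--2\epsilon)_+},\qquad 0\le \hat U-U\le\frac{4\epsilon}{(D^+-2\epsilon)_+}.$$

### 3.2 A finite-sample test of unbiasedness

Data can contradict unbiasedness without locating the bias at a particular level $t$. The following test addresses the global hypothesis.

> **The paired sign test**
>
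> 1. Fix a Borel set $G$, possibly using held-out data. Split the items into disjoint pairs without looking at them.
> 2. Keep a pair if its labels differ, its scores differ, and $(X,X',\min(W,W'),\max(W,W'))\in G$.
> 3. Among the $m$ kept pairs, count the number $C$ in which the item labeled 1 has the higher score. Report the p-value $\Pr\{\mathrm{Bin}(m,1/2)\le C\}$.

**Theorem 4 (Validity).** *The paired sign test is valid for every $G$ and every $n$.*

Applying the test to $W-\gamma^\top X$ tests whether the gap equals $\gamma$.

### 3.3 Limits of all tests

We now consider the case most favorable to `Bridge`, in which its regression is exactly right.

**Condition B.** Given $X=x$, the pair $(W,Y)$ has density proportional to
$$q_x(w,y)=\exp\{\phi_x(w)+y(\kappa w-g_x)\}$$
with respect to the product of a measure $\nu$ and counting measure. Here $\kappa>0$ and the support of $\nu$ is a nondegenerate interval. Each $\phi_x$ is $C^2$ on $\mathbb R$, and $\phi_x(w)$ and $g_x$ are continuous in $(x,w)$.

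Thus $\operatorname{logit}\Pr(Y=1\mid W,X)=\kappa W-g_X$. The function $g$ is the result of the *reverse regression*, which compares labels at equal scores. The function $\phi$ is the result of the *forward regression*, which compares scores at equal labels. Larger $g_x$ and larger $\phi_x'$ each suggest that the judge favors $x$. We measure how strongly they agree by
$$\Lambda=\frac1\kappa\,\sup_{x,x',w}\ \{\phi_x'(w)-\phi_{x'}'(w)\}\tanh\frac{g_x-g_{x'}}2,$$
where the supremum is over the supports of $X$ and $\nu$.

Call the law **bilinear** if
$$\phi_x(w)=wA^\top x,\qquad g_x=g_0+\kappa\gamma_B^\top x .$$
Then $\gamma_B$ is the coefficient that `Bridge` estimates, and $W$ given $(X,Y)$ follows a canonical generalized linear model with an arbitrary base measure. The two regressions are **opposed** if $(A^\top v)(\gamma_B^\top v)\le0$ for all $v\in\mathbb R^d$. Equivalently, one of the two vectors is zero or they are negative multiples of each other.

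**Theorem 5 (Detectable and undetectable bias).** *There is a universal constant $c_0>0$ such that the following hold under Condition B, for any covariate distribution.*

*(a) If $\Lambda>1$, the law is detectable by a paired sign test.*

*(b) Suppose that for some $x_0$, all $x$ in the support of $X$, and all $w$,*
$$|g_x-g_{x_0}|\le\bar g,\qquad |\phi_x'-\phi_{x_0}'|\le\bar a,\qquad |\phi_x''-\phi_{x_0}''|\le\bar a^2 .$$
*If $\bar a\tanh(\bar g/2)\le c_0\kappa$, the law is undetectable.*

*(c) If the law is bilinear and the regressions are opposed, it is undetectable, however large $\gamma_B$ is.*

Part (b) is the hardest. It requires one monotone family of score distributions that explains all covariate values at once, even when both regressions point to the same bias.

**Corollary 6 (Optimality of the sign test).** *Assume Condition B with a bilinear law.*

*(i) If $X$ has support $\mathbb R^d$, the law is undetectable when the regressions are opposed, and detectable by a paired sign test otherwise.*

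*(ii) If $d=1$, the law is undetectable when $\Lambda\le c_0$, and detectable by a paired sign test when $\Lambda>1$.*

For Gaussian $\nu$ with variance $\tau^2$, put $\gamma_F=\tau^2A$. This is the coefficient of $X$ in the linear regression of $W$ on $(1,X,Y)$.

**Corollary 7 (The gap lies on a segment).** *Assume Condition B with a bilinear law, Gaussian $\nu$, and $X$ with support $\mathbb R^d$.*

*(i) If $\gamma$ is off the segment $[\gamma_B,\gamma_F]$, a paired sign test rejects gap $\gamma$ with probability tending to one.*

*(ii) If $\gamma$ is on the segment, no test of gap $\gamma$ has power above its level.*

*(iii) If $\gamma$ is strictly between distinct endpoints, the data are reproduced exactly by*
$$W=\beta_0+\beta\operatorname{logit}p+\gamma^\top X+\varepsilon,$$
*with $\beta>0$ and Gaussian $\varepsilon$ independent of $(p,X)$.*

## 4 Interpreting human–LLM gaps in practice

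**A significant gap need not be a bias.** In the setting of Corollary 7, suppose zero lies strictly between $\gamma_B$ and $\gamma_F$. The `Bridge` regression is correctly specified, so any consistent test of $\gamma_B=0$ rejects with probability tending to one. Yet an unbiased judge with Gaussian noise generates the same data. An apparent preference for brevity in reverse regression and an apparent preference for length in forward regression can therefore both come from an impartial judge.

**Similar profiles need not be shared biases.** In the same setting, integrating out $W$ gives
$$\operatorname{logit}\Pr(Y=1\mid X)=\text{const}+\kappa(\gamma_F-\gamma_B)^\top X .$$
The vector $\kappa(\gamma_F-\gamma_B)$ therefore depends only on the humans. For an unbiased judge, $\gamma_B$ is a nonpositive multiple of it. So unbiased judges with different noise levels have proportional `Bridge` profiles.

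The Chatbot Arena estimates in Table 2 of [16] resemble this pattern. Across six judges, the length coefficient ranges from $-0.54$ to $-2.05$. The ratio of the creativity coefficient to the length coefficient stays between $0.59$ and $0.68$. The ratio for bold text varies more, from $-0.36$ to $-0.56$. This does not show that those judges are unbiased, and we have not checked our conditions on those data. It does show that noise is a competing explanation for the overlap.

## 5 Discussion

The `Bridge` regression remains appropriate for predicting human labels. Reading its coefficient as a preference of the judge requires more. Under monotonicity alone, Theorem 1 gives what can be learned at each preference level, and Corollaries 6 and 7 give what can be learned globally from bilinear data.

**Limitations.** We do not characterize every law that an unbiased judge can generate. Theorem 1 is sharp for one level at a time. The global answer is exact for bilinear laws with full-support covariates, and exact up to an unoptimized constant for one covariate. Detection may rely on rare covariate values and need large samples. The constructions in Theorems 1(b) and 5(b) use irregular distributions of $p$, so smoothness assumptions could give stronger conclusions. The same is true of a parametric model for multi-level ratings.

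**Future work.** The exact threshold in Corollary 6(ii) is open, as is the threshold for several bounded covariates. For data collection, a second independent label $Y'$ on a random subsample is valuable: $\operatorname{Cov}(Y,Y'\mid W,X)=\operatorname{Var}(p\mid W,X)$ measures exactly the variation that a noiseless model sets to zero.

## Appendix A: Proofs

### A.1 Theorem 1

**Part (a).** Let $\mu$ be the law of $p$, and define
$$R_t(E)=\mathbb E[(Y-t)\mathbf 1\{W\in E\}]=\int(s-t)K_s(E)\,\mu(ds).$$
Let $E$ and $F$ be Borel sets with $E$ entirely to the left of $F$. Condition M gives
$$(s-t)\{K_t(E)K_s(F)-K_t(F)K_s(E)\}\ge0$$
for every $s$. Integrating in $s$,
$$K_t(E)R_t(F)\ge K_t(F)R_t(E).\tag{1}$$

Integrating (1) against $\mu(dt)$ gives $\mathbb E[Y\mid W\in F]\ge\mathbb E[Y\mid W\in E]$ when both sets have positive probability. Hence the conditional means of $Y$ on dyadic partitions of the score axis are nondecreasing. By martingale convergence, $\pi$ has a nondecreasing version.

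Suppose $D^+>0$, and let $Q^+$ be the law of $W$ reweighted by $(\pi-t)_+/D^+$. The set $S=\{\pi>t\}$ is an upper ray, and $R_t(S)=D^+$. For an upper ray $F\subseteq S$, apply (1) with $E=S\setminus F$ to get
$$K_t(F)R_t(S)\le K_t(S)R_t(F)\le R_t(F).$$
So $K_t(F)\le Q^+(F)$. Every other upper ray contains $S$ and has $Q^+$-measure one. Thus $Q^+$ stochastically dominates $K_t$, which proves the upper bound. The lower bound follows on replacing $(W,Y,p,t)$ by $(-W,1-Y,1-p,1-t)$.

**Part (b).** Choose $0\le a<t<b\le1$ and $m\in(a,b)$. For each $r\in[0,1]$ we define a law $\omega_r$ with mean $r$:

- If $r\notin(a,b)$, it is the point mass at $r$.
- $\omega_m$ is the law with mean $m$ on $\{t,b\}$ if $m\ge t$, and on $\{a,t\}$ if $m\le t$.
- On each of $[a,m]$ and $[m,b]$, the map $r\mapsto\omega_r$ is affine.

Draw $W$ from its given law, then $p\sim\omega_{\pi(W)}$, then $Y\sim\mathrm{Bernoulli}(p)$. This reproduces the law of $(W,Y)$.

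We check Condition M for $m\ge t$; the other case is symmetric. Put $\rho=\omega_m(\{t\})>0$. As $r$ crosses $[a,m]$ and then $[m,b]$, the weights on $(a,t,b)$ are
$$(1-\lambda,\ \lambda\rho,\ \lambda(1-\rho))\quad\text{and then}\quad(0,\ (1-\lambda)\rho,\ 1-(1-\lambda)\rho),$$
with $\lambda$ rising from 0 to 1 in each stage. The ratio of the weight at a higher level to that at a lower level is nondecreasing wherever it is defined. Since $\pi$ is nondecreasing, $K_a,K_t,K_b$ are pairwise ordered; levels of zero mass are omitted. Every other $K_s$ is carried by $\{\pi=s\}$ with $s<a$ or $s>b$. These sets are disjoint, ordered by $s$, and lie on the appropriate side of $\{a\le\pi\le b\}$. So Condition M holds.

The weight $\omega_r(\{t\})$ equals $\rho\,T(r)$, where $T$ is the tent function on $[a,b]$ with peak value 1 at $m$. If $\Pr(a<\pi(W)<b)>0$, then $\Pr(p=t)>0$ and
$$\mathbb E[h(W)\mid p=t]=\frac{\mathbb E[h(W)T(\pi(W))]}{\mathbb E[T(\pi(W))]}.\tag{2}$$
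The admissible triples $(a,m,b)$ form a path-connected set, because $(a,b)$ can be enlarged continuously to $(0,1)$. By dominated convergence, (2) is continuous on this set.

With $b=1$, $a\uparrow t$ and $m\uparrow1$, we have $T(r)\to(r-t)_+/(1-t)$ for $r<1$. So (2) tends to $U(t)$. With $a=0$, $b\downarrow t$ and $m\downarrow0$, it tends to $L(t)$. The intermediate value theorem completes the proof. ∎

### A.2 Corollary 2

Here $0<\pi(0)<\pi(1)<1$, and Theorem 1(b) covers $t\in(\pi(0),\pi(1))$. If $t\le\pi(0)$, a tent with $b=\pi(1)$ makes (2) equal to $0=L(t)$, and the limit giving $U(t)$ is unchanged. The case $t\ge\pi(1)$ is symmetric. So the bounds are always sharp.

In group $x$, write $\bar y_x=\mathbb EY$, $\bar w_x=\mathbb EW$ and $c_x=\operatorname{Cov}(W,Y)$. Direct substitution gives
$$U_x(t)=\min\Big\{1,\ \bar w_x+\frac{c_x}{(\bar y_x-t)_+}\Big\},\qquad L_x(t)=\max\Big\{0,\ \bar w_x-\frac{c_x}{(t-\bar y_x)_+}\Big\}.$$
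Thus $L_x(t)>U_{x'}(t)$ exactly when $\bar y_x<t<\bar y_{x'}$ and
$$\bar w_x-\bar w_{x'}>\frac{c_x}{t-\bar y_x}+\frac{c_{x'}}{\bar y_{x'}-t}.$$
Put $J=(\bar w_x-\bar w_{x'})(\bar y_{x'}-\bar y_x)$. Minimizing over $t$, and allowing either order of the groups, the intervals are disjoint for some $t$ exactly when $J>(\sqrt{c_x}+\sqrt{c_{x'}})^2$.

A mixture with weights $\lambda$ and $1-\lambda$ has covariance
$$\lambda c_x+(1-\lambda)c_{x'}-\lambda(1-\lambda)J.$$
This is negative for some $\lambda$ under exactly the same condition. ∎

### A.3 Proposition 3

The DKW inequality [15] states that an empirical distribution function has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}=\alpha/2$. Apply it to the variable $(1-2Y)e^{W}$. Outside the exceptional event, the empirical probabilities of $\{Y=1,W\in S\}$ and $\{Y=0,W\in S\}$ have error at most $\epsilon$ for all upper rays $S$. So does the empirical mean of $(Y-t)\mathbf 1_S(W)$.

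Since $h\mathbf 1_S=\int_0^1\mathbf 1_{S\cap\{h>u\}}\,du$, the same bound holds with the factor $h(W)$. The population mean is maximized at $S=\{\pi>t\}$. Hence $\hat N^+(h)$ and $\hat N^+(1)$ are within $\epsilon$ of $UD^+$ and $D^+$. This gives
$$U\le\hat U\le\frac{UD^++2\epsilon}{(D^+-2\epsilon)_+}\le U+\frac{4\epsilon}{(D^+-2\epsilon)_+}.$$
Reflection and a union bound give the statement for $\hat L$. ∎

### A.4 Theorem 4

Condition on $(X,X',p,p')$ for one pair, and let $H=\{(w,w'):w<w',\ (X,X',w,w')\in G\}$. Call the pair concordant if the item labeled 1 has the higher score. The probability that the pair is kept and concordant, minus the probability that it is kept and discordant, equals
$$(p'-p)\{(K_p\otimes K_{p'})(H)-(K_{p'}\otimes K_p)(H)\}.$$
This is nonnegative by the definition of $\preceq$. The pairs are i.i.d. So given $m$, the count $C$ is binomial with success probability at least $1/2$. ∎

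### A.5 Theorem 5(a)

Condition on covariates $(x,x')$, on the unordered scores being $w<w'$, and on the labels differing. Put
$$\Delta=w'-w,\qquad a=(\phi_x-\phi_{x'})(w')-(\phi_x-\phi_{x'})(w),\qquad b=g_x-g_{x'} .$$
There are four ways to assign the higher score and the label 1 to the two items. Summing their densities, the odds of concordance are
$$e^{\kappa\Delta}\,\frac{1+e^{a-b}}{e^{a}+e^{-b}}=e^{\kappa\Delta}\,\frac{1-\tanh(a/2)\tanh(b/2)}{1+\tanh(a/2)\tanh(b/2)}.$$
These odds are below one exactly when
$$\tanh(a/2)\tanh(b/2)>\tanh(\kappa\Delta/2).\tag{3}$$

Let $G$ be the open set defined by (3). If $\Lambda>1$, letting $\Delta\to0$ shows that $G$ contains a point of the product of the supports. So a pair is kept with positive probability, and a kept pair is concordant with probability strictly below $1/2$. The law of large numbers gives consistency. ∎

### A.6 Theorem 5(b) and (c)

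Call a family $(k_z)$ of nonnegative functions, indexed by a Borel subset of $\mathbb R$, a *chain* if
$$k_z(w)k_{z'}(w')\ge k_z(w')k_{z'}(w)\qquad\text{whenever }z<z',\ w<w'.$$

**Lemma A.** *Suppose that, for every $x$ in the support of $X$,*
$$q_x(w,y)=\int k_z(w)e_z(y)\,\mu_x(dz).$$
*Here $(k_z)$ is a chain, $\mu_x$ is a nonnegative kernel, $e_z\ge0$, and $r(z)=e_z(1)/\{e_z(0)+e_z(1)\}$ is nondecreasing. Then the law is undetectable.*

*Proof.* By Tonelli's theorem, the indices with $\int k_z\,d\nu=\infty$ are $\mu_x$-null. Discard them, together with those whose integral is zero. Normalize $k_z\nu$ and $e_z$, absorbing the constants into $\mu_x$. This gives a latent $Z$ given which $X,W,Y$ are independent, with $\preceq$-nondecreasing score laws.

Now draw the label with probability $p=(1-\eta)r(Z)+\eta/(1+e^{-Z})$. This is strictly increasing in $Z$, so the resulting judge is unbiased. The law of $n$ items changes by at most $n\eta$ in total variation. A valid test therefore has power at most $\alpha+n\eta$ for every $\eta>0$. ∎

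**Part (c).** If $\gamma_B=0$, take $p=\Pr(Y=1\mid W)$; this judge is unbiased. If $A=0$, apply Lemma A with $z\in\{0,1\}$, $k_z(w)=e^{\kappa zw}$ and $e_z(y)=\mathbf 1\{y=z\}$.

Otherwise $\kappa\gamma_B=-\lambda A$ for some $\lambda>0$. We use the standard Gaussian linearization of a quadratic exponent (compare [9]). Let $\mu_x=\mathcal N(A^\top x,\kappa/\lambda)$ and
$$k_z(w)=e^{zw-\kappa w^2/(2\lambda)},\qquad e_z(y)=e^{y(\lambda z-\lambda\kappa/2-g_0)}.\tag{4}$$
The Gaussian moment generating function, with $y^2=y$, gives
$$\int k_z(w)e_z(y)\,\mu_x(dz)=\exp\{(w+\lambda y)A^\top x+\kappa wy-g_0y\}=q_x(w,y).$$
Lemma A applies. ∎

For part (b), we split $q_x$ into localized bumps, one for each of a grid of preference levels. We then show that a single chain generates all the bumps, whatever the value of $x$.

Let $N$ be the centered cubic B-spline:
$$N(u)=\begin{cases}\frac23-u^2+\frac12|u|^3,&|u|\le1,\\ \frac16(2-|u|)^3,&1\le|u|\le2,\\ 0,&|u|\ge2.\end{cases}$$
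It is $C^2$. With $u_j=s-j$, it satisfies, for all real $s$,
$$\sum_{j\in\mathbb Z}N(u_j)=1,\qquad\sum_ju_jN(u_j)=0,\qquad\sum_ju_j^2N(u_j)=\tfrac13.\tag{5}$$

**Lemma B.** *There are $\eta_0>0$ and a chain $(k_{j,z})_{j\in\mathbb Z,\,z\in[-2,2]}$, ordered by increasing $j$ and then decreasing $z$, with the following property. If $\|m-1\|_{C^2[-2,2]}\le\eta_0$, then $s\mapsto N(s-j)m(s-j)$ is a nonnegative mixture over $z$ of the functions $k_{j,z}$.*

*Proof.* Put $\delta=1/12$ and $M(u)=120+(u+3)^2$. With $u=s-j$, define
$$k_{j,z}(s)=\frac{N(u)}{M(u)}\,e^{\delta(u-z)_+}.$$

*The family is a chain.* For fixed $j$ and $z<z'$, the ratio $k_{j,z}/k_{j,z'}$ is nondecreasing, as required.

To compare different $j$, we show that $(\log N)''\le-3/16$ on $(-2,2)$. For $1\le|u|<2$ it equals $-3/(2-|u|)^2$. On $[0,1]$,
$$N'^2-NN''=\tfrac43-2u+2u^2-2u^3+\tfrac34u^4$$
is decreasing and equals $1/12$ at $u=1$, while $N^2\le4/9$. Symmetry covers $[-1,0]$.

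Also $0\le M'/M\le\delta$ on $[-2,2]$. So $(\log k_{j,z})'(s)$ is within $\delta$ of $(\log N)'(s-j)$. For $j<j'$, the derivative of $\log(k_{j',z'}/k_{j,z})$ on the common support is therefore at least $3/16-2\delta>0$. The supports are intervals that move right with $j$, so the family is a chain.

*Mixtures.* For every $F\in C^2[-2,2]$, integrating separately over $z<u$ and $z>u$ verifies
$$F(u)=\frac{F'(-2)}{\delta}e^{\delta(u+2)}+\int_{-2}^2\Big(\frac{F''(z)}{\delta}-F'(z)\Big)e^{\delta(u-z)_+}dz+\Big(F(2)-\frac{F'(2)}{\delta}\Big).$$
The first and last terms are atoms at $z=-2$ and $z=2$. For $F=M$, the atoms have weights $24$ and $25$, and the density is at least $14$. All three remain positive for $F=Mm$ when $\eta_0$ is small enough. Multiplying by $N/M$ proves the claim. ∎

**Part (b).** Absorb $e^{\phi_{x_0}}$ into $\nu$, then translate and rescale $w$. We may thus assume $\phi_{x_0}=0$, $g_{x_0}=0$ and $\kappa=1$, with $\bar a\tanh(\bar g/2)\le c_0$.

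*Case 1: $\bar a\le1/2$.* The function $e^{-w/2}q_x(w,0)$ is nonincreasing, and $e^{-w/2}q_x(w,1)$ is nondecreasing. Hence:

- $q_x(\cdot,0)$ is a mixture of the functions $e^{w/2}\mathbf 1\{w\le z\}$, for $z\in(-\infty,\infty]$.
- $q_x(\cdot,1)$ is a mixture of the functions $e^{w/2}\mathbf 1\{w\ge z\}$, for $z\in[-\infty,\infty)$.

The first family followed by the second is a chain. Give them labels 0 and 1 respectively, and apply Lemma A.

*Case 2: $\bar a>1/2$.* Now $\tanh(\bar g/2)\le c_0/\bar a<2c_0$. For small $c_0$, this gives $\bar g\le3c_0/\bar a$. Put
$$\ell=\sqrt{c_0}/\bar a\le2\sqrt{c_0},\qquad w=\ell s,\qquad \xi=g_x/\ell,$$
so that $|\xi|\le3\sqrt{c_0}$. Define the 1-periodic function
$$\theta(s)=\frac{e^{-\ell\xi}-\sum_jN(u_j)e^{-\ell u_j}}{\sum_ju_jN(u_j)e^{-\ell u_j}}.$$
By (5), the numerator is $-\ell\xi+O(\ell^2)$ and the denominator is $-\ell/3+O(\ell^2)$. Both expansions hold in the $C^2$ norm with absolute constants. So for small $c_0$, the function $\theta$ is well defined and $\|\theta\|_{C^2}=O(\sqrt{c_0})$.

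For $y\in\{0,1\}$ we have the exact identity
$$e^{\ell y(s-\xi)}=\sum_je^{\ell jy}N(u_j)\{1+u_j\theta(s)\}.$$
For $y=0$ it follows from (5), and for $y=1$ it is the definition of $\theta$. Multiplying by $e^{\phi_x(\ell s)}$ gives
$$q_x(\ell s,y)=\sum_je^{\ell jy}\,e^{\phi_x(\ell j)}\,N(u_j)\,m_{j,x}(u_j),$$
where
$$m_{j,x}(u)=e^{\phi_x(\ell(j+u))-\phi_x(\ell j)}\{1+u\theta(u)\}.$$
The exponent vanishes at $u=0$. Its first two derivatives in $u$ are bounded by $\ell\bar a=\sqrt{c_0}$ and $\ell^2\bar a^2=c_0$. Hence $\|m_{j,x}-1\|_{C^2[-2,2]}=O(\sqrt{c_0})$, uniformly in $j$ and $x$.

Choose the universal constant $c_0$ so that this norm is at most $\eta_0$. By Lemma B, $q_x$ is a mixture of the products $k_{j,z}(w/\ell)\,e^{\ell jy}$. The chain does not depend on $x$, and the label odds $e^{\ell j}$ are nondecreasing along it. Lemma A completes the proof. ∎

### A.7 Corollaries 6 and 7

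**Corollary 6.** Opposed regressions are covered by Theorem 5(c), so suppose they are not opposed.

For (i), choose $v$ with $(A^\top v)(\gamma_B^\top v)>0$. Taking $x-x'$ to be large multiples of $v$ gives $\Lambda=\infty$, and Theorem 5(a) applies.

For (ii), let $D$ be the diameter of the support of $X$. Then
$$\Lambda=\frac{|A|D}{\kappa}\tanh\frac{\kappa|\gamma_B|D}{2}.$$
If $\Lambda>1$, apply Theorem 5(a). If $\Lambda\le c_0$, apply Theorem 5(b) with $\bar a=|A|D$ and $\bar g=\kappa|\gamma_B|D$. ∎

**Corollary 7.** Substitute $w=\tilde w+\gamma^\top x$ in the density. Since $\nu$ is Gaussian, the law of $(X,W-\gamma^\top X,Y)$ is again bilinear with the same $\nu$. Its parameters $A$ and $\gamma_B$ become $(\gamma_F-\gamma)/\tau^2$ and $\gamma_B-\gamma$. These are opposed exactly when $\gamma\in[\gamma_B,\gamma_F]$, so Corollary 6(i) gives (i) and (ii).

For (iii), use the representation (4). After normalization, $k_z\nu$ is Gaussian, with constant variance and a mean that is affine and increasing in $z$. The log-odds of the label are also affine and increasing in $z$. Eliminating $z$ gives the stated model. ∎
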